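# Policy Search via the Margin of the Signed Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask when the signs of a system's derivatives can take the place of a model. For linear plants the answer is governed by one number, the *margin complexity* $\mu$ of the sign pattern. If the plant has condition number $\kappa$ on the policy class, then any reachable trajectory can be learned from $\tilde O(\mu^2\kappa^2)$ noiseless rollouts. The dimension enters only through logarithms, even when the plant is dense and all its magnitudes are unknown. For *every* sign pattern we prove a lower bound that matches up to logarithmic factors. It holds for all adaptive algorithms, when $\kappa$ is at least polylogarithmic, on plants of polynomial size formed by repeating rows and columns of the pattern. In the same sense, the optimal transient for stabilizing a fully actuated system with unknown dynamics matrix of norm at most $\lambda$ is $\exp(\tilde\Theta(\mu^2\lambda^2))$. For positive systems of bounded norm this is quasi-polynomial in the dimension, while for general systems it is exponential.**

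## I. Introduction

Kolter and Ng [13] observed that a policy gradient depends on the dynamics only through the Jacobians of future states with respect to controls, and that the signs of these Jacobians are often easy to guess. They replaced the Jacobians by a sign matrix and learned good controllers from very few trials. Their analysis assumes that each state has one dominant control and that the other couplings are small. It leaves open a basic question: *for which sign patterns can a system be controlled without first being identified?*

Consider a building with a thousand heaters and a thousand thermometers. Every heater warms every room, so all the signs are known, but a million magnitudes are not. The sign matrix has rank one and is useless as a substitute for the Jacobian. Finite differences take a thousand trials. For general plants nothing is much better: linearly many trials are necessary even when the plant is perfectly conditioned [6].

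We show that, if the building is well conditioned, a polylogarithmic number of trials is enough. More generally, the cost of a sign pattern is the square of its margin complexity, a quantity from learning theory that ranges from $1$ to the square root of the dimension. The algorithm attaches a short schedule of magnitudes to the signs, fitting each set of magnitudes to the errors that the earlier ones leave behind. It does not need to learn the true gradient. The main technical result is a converse: the margin complexity of every pattern can be turned into a family of plants on which no algorithm does substantially better.

Section II gives the model and the algorithm. Section III proves the upper bound, the lower bound, and the corresponding results for stabilization. Section IV gives examples, Section V discusses earlier work, and Section VI concludes. Two lemmas are proved in the appendix.

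## II. The Calibrated Signed Derivative

### A. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|G|$ for the entrywise absolute value. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *plant* is a map $s=Gu$ with $G\in\mathbb R^{n\times m}$ unknown. The vector $u$ stacks the controls and $s$ stacks the states, so the blocks of $G$ are the Jacobians $\partial s_t/\partial u_{t'}$. The *policy class* is a known subspace $U\subseteq\mathbb R^m$ with orthogonal projector $\Pi$. An example is $u_t=\theta^T\phi_t$ for fixed features $\phi_t$.

A *rollout* chooses $u\in U$ with $\|u\|\le1$ and observes $Gu+\xi$, with fresh noise $\xi\sim\mathcal N(0,\sigma^2I/n)$. A target $s^\star$ is *reachable* if $s^\star=Gu^\star$ for some $u^\star\in U$ with $\|u^\star\|\le1$. An algorithm given $s^\star$ *reaches accuracy* $\epsilon$ if its output satisfies $\|\hat u-u^\star\|\le\epsilon$.

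A *sign pattern* is a nonzero matrix $S\in\{-1,0,1\}^{n\times m}$. A matrix $G$ *conforms* to $S$ if each $G_{ij}$ is a nonnegative multiple of $S_{ij}$. For $\kappa\ge1$, let

$$\mathcal G(S,\kappa)=\{G\text{ conforming to }S:\ \|G\|\le1,\ \ \|Gu\|\ge\|u\|/\kappa\text{ for all }u\in U\}.$$

For these plants, accuracy $\epsilon$ gives tracking cost $\|G\hat u-s^\star\|^2\le\epsilon^2$.

A *blow-up* of $S$ is a pattern $S'_{ab}=S_{f(a),g(b)}$, for arbitrary maps $f,g$. It describes a system with any number of states and controls of each of the types listed in $S$.

### B. The Margin of a Sign Pattern

The *margin complexity* $\mu(S)$ is the least value of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over vectors satisfying $S_{ij}\langle a_i,b_j\rangle\ge1$ whenever $S_{ij}\ne0$. It lies between $1$ and $\sqrt{\min(n,m)}$, and it does not increase under blow-up. The following lemma, a form of the duality in [14, 15], says that it measures how much cancellation the signs permit.

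**Lemma 1:** $\mu(S)=\max\{\|\,|G|\,\|:\ G\text{ conforms to }S,\ \|G\|\le1\}$.

*Proof:* Take optimal $a_i,b_j$, a conforming $G$, and nonnegative unit vectors $\alpha,\beta$. Then

$$\alpha^T|G|\beta\le\sum_{ij}G_{ij}\langle\alpha_ia_i,\beta_jb_j\rangle\le\|G\|\,\mu(S).$$

Conversely, $\mu(S)$ is the value of a strictly feasible semidefinite program, which minimizes the largest diagonal entry of the Gram matrix of the $a_i,b_j$. Its dual maximizes $\sum_{ij}|P_{ij}|$ over conforming $P$ and nonnegative diagonal $D_1,D_2$ with

$$\operatorname{tr}D_1+\operatorname{tr}D_2=1,\qquad\begin{bmatrix}D_1&-P/2\\-P^T/2&D_2\end{bmatrix}\succeq0.$$

The last condition gives $P=2D_1^{1/2}GD_2^{1/2}$ with $G$ conforming and $\|G\|\le1$. Hence $\mu(S)\le2\|\,|G|\,\|\sqrt{\operatorname{tr}D_1\operatorname{tr}D_2}\le\|\,|G|\,\|$. ∎

### C. Calibration

Write $\mu=\mu(S)$, $\gamma=1/(4\kappa)$ and $\nu=(\gamma/100)^2$. Let $\mathcal K_0$ be the convex set of conforming matrices of norm at most one. Given a model $\hat G$, an error $e\in U$, and a measurement $r\approx Ge$, we update $e$ by one of three rules.

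| Rule | New error | Model set $\mathcal K$ | Rate $\rho$ |
|---|---|---|---|
| Newton | $e-(\hat G\Pi)^+r$ | $\mathcal G(S,\kappa)$ | $1/2$ |
| Signed | $e-\Pi\hat G^Tr$ | $\mathcal K_0$ | $1-1/(4\kappa^2)$ |
| Cancel | $\kappa(r-\hat Ge)$ | $\mathcal K_0$ | $1/2$ |

The last rule is used for stabilization, with $n=m$ and $U=\mathbb R^n$.

Put $V_j=m\rho^j$. A *probe of $e$ at level $j$* returns $Ge+\xi$ with $\xi\sim\mathcal N(0,\nu V_jI/n)$. To implement it, average $\max(1,\lceil b^2\sigma^2/\nu\rceil)$ rollouts at $e/(b\sqrt{V_j})$, rescale, and add synthetic noise to reach exactly this variance. We ignore the constraint $\|u\|\le1$ for now, and later choose $b$ so that it holds with high probability.

**Algorithm 1** Calibration

> **Input:** a rule, a number of phases $T$, a batch size $k$.
>
> **For** $j=0,\dots,T-1$:
> 1. Draw $k$ fresh vectors $e\sim\mathcal N(0,\Pi)$. For $i=0,\dots,j-1$, probe each at level $i$ and update it using $\hat G_i$. Let the results be the columns of $X$.
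> 2. Probe each column at level $j$, obtaining $Y$.
> 3. Set $\hat G_j\leftarrow\arg\min_{G'\in\mathcal K}\|G'X-Y\|_F$.

The algorithm makes at most $T^2k$ probes. Each rule is linear in $(e,r)$. Given the earlier models, the columns of $X$ in phase $j$ are therefore independent centered Gaussians. Call their covariance $C_j$, and define $C_T$ in the same way. Let $M_j$ be the noiseless update matrix of phase $j$. Since the probe noise is independent,

$$\|M_{T-1}\cdots M_0\Pi\|_F^2\le\operatorname{tr}C_T.\tag{1}$$

**Lemma 2:** Suppose $\|G-G^\circ\|\le\gamma/100$ for some $G^\circ\in\mathcal K$. For the Signed rule, suppose also that $\|Gu\|\ge\|u\|/\kappa$ on $U$. If $k\ge C(\mu^2\kappa^2\log m+\log(2T/\delta))$, then with probability at least $1-\delta/2$ we have $\operatorname{tr}C_j\le V_j$ for all $j\le T$.

*Proof:* We use Theorem 1 of Raskutti, Wainwright and Yu [17], applied after scaling the coordinates to unit variance. If $X$ has $k$ independent $\mathcal N(0,Q)$ columns in $\mathbb R^m$, then with probability at least $1-Ce^{-ck}$, every $v$ satisfies

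$$\|Q^{1/2}v\|\le\frac{4\|X^Tv\|}{\sqrt k}+36\sqrt{\frac{\log m}k}\sum_i\sqrt{Q_{ii}}\,|v_i|.$$

Apply this to each row of a matrix $E$ and take the Euclidean norm over rows. Simultaneously for all $E$,

$$\|EQ^{1/2}\|_F\le\frac{4\|EX\|_F}{\sqrt k}+36\sqrt{\frac{\log m}k}\,\|\,|E|\,\|\sqrt{\operatorname{tr}Q}.\tag{2}$$

Assume $\operatorname{tr}C_j\le V_j$, as holds for $j=0$. By Gaussian concentration, $\|X\|_F\le2\sqrt{kV_j}$ and $\|Y-GX\|_F\le2\sqrt{k\nu V_j}$, except with probability $2e^{-k/2}$. Put $E=\hat G_j-G^\circ$. Optimality of $\hat G_j$ gives

$$\|EX\|_F\le2\|G^\circ X-Y\|_F\le0.08\,\gamma\sqrt{kV_j}.$$

Lemma 1 gives $\|\,|E|\,\|\le2\mu$. For $k\ge(144\mu/\gamma)^2\log m$, inequality (2) now yields

$$\|(\hat G_j-G)C_j^{1/2}\|_F\le(0.32+0.5+0.01)\gamma\sqrt{V_j}\le\gamma\sqrt{V_j}.$$

Let $e\sim\mathcal N(0,C_j)$ be fresh, with probe $r$ and update $e'$. For the Newton and Cancel rules, $\|e'\|\le\kappa\|r-\hat G_je\|$. Hence $\mathbb E\|e'\|^2\le\kappa^2(\gamma^2+\nu)V_j\le V_j/2$.

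For the Signed rule, $\|\hat G_j\|\le1$ gives

$$\|e'\|^2\le\|e\|^2-\|\hat G_je\|^2+\|r-\hat G_je\|^2.$$

Since $\|\hat G_je\|^2\ge\frac12\|Ge\|^2-\|(\hat G_j-G)e\|^2$, we obtain

$$\mathbb E\|e'\|^2\le\Big(1-\frac1{2\kappa^2}+2\gamma^2+\nu\Big)V_j\le V_{j+1}.$$

A union bound over the phases completes the induction. ∎

## III. Theoretical Results

The error in (2) is relative to the size of the *current* error distribution, however few directions that distribution occupies. Each phase therefore removes a fixed fraction of the bound $V_j$. Once the trace is below one, (1) turns a statement about random errors into a statement about all errors.

### A. Learning a Trajectory

**Theorem 1:** Let $G\in\mathcal G(S,\kappa)$, let $\epsilon,\delta\in(0,1/2]$, and put $\ell=\log((n+m)\kappa/(\epsilon\delta))$.

(a) There is an algorithm that, for any reachable target, reaches accuracy $\epsilon$ with probability at least $1-\delta$ using

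$$O\big(\mu^2\kappa^2\ell^3(1+\sigma^2\kappa^2\ell)+\sigma^2\kappa^2\ell^2/\epsilon^2\big)$$

rollouts. Without noise this is $O(\mu^2\kappa^2\ell^3)$.

(b) Let $\sigma=0$ and $T=\lceil8\kappa^2\log2m\rceil$. Using $O(\mu^2\kappa^6\ell^3)$ rollouts and $T$ convex programs, one can find matrices $\hat G_0,\dots,\hat G_{T-1}$ conforming to $S$ with the following property. With probability at least $1-\delta$, for all reachable targets and all $u_0\in U$, the iteration

$$u_{t+1}=u_t-\Pi\,\hat G_{t\bmod T}^T\,(Gu_t-s^\star)\tag{3}$$

satisfies $\|u_t-u^\star\|\le e^{-t/(16\kappa^2)}\|u_0-u^\star\|$ whenever $T$ divides $t$.

*Proof:* Take $k$ as in Lemma 2 and $b=C\sqrt\ell$. A Gaussian vector with $\mathbb E\|e\|^2\le V$ satisfies $\|e\|\le b\sqrt V$ except with probability $e^{-(b-1)^2/2}$. We use this for $e^{O(\ell)}$ vectors, at a total cost of $\delta/2$ in probability. In particular, all calibration rollouts are admissible.

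(a) Calibrate with the Newton rule and $T=\lceil\log_2(mb^2/\epsilon^2)\rceil$. The cost is the first term of the bound. Then start from $u_0=0$ and set

$$u_{j+1}=u_j-(\hat G_j\Pi)^+(r_j-s^\star),$$

where $r_j$ equals $Gu_j$ plus noise with the law of a level-$j$ probe.

The error $u_j-u^\star$ follows the calibration recursion, and its initial second moment is at most $\Pi$. Its second moment at step $j$ is therefore at most $C_j$. Thus $\|u_j-u^\star\|\le b\sqrt{V_j}$, which is at most $\epsilon$ for $j=T$.

To obtain $r_j$, average rollouts at $u_j/(1+b\sqrt{V_j})$. Since $V_j\ge\epsilon^2/b^2$ for $j<T$, each step needs $O(1+\sigma^2\kappa^2\ell/\epsilon^2)$ of them.

(b) Calibrate with the Signed rule. By (1), one period of (3) multiplies the error by a matrix whose squared norm on $U$ is at most $me^{-T/(4\kappa^2)}\le e^{-T/(8\kappa^2)}$. ∎

Iteration (3) is the signed derivative update with scheduled magnitudes. Its exponent is within a constant factor of the worst-case exponent of true gradient descent. Part (a) uses fewer rollouts, but its fit is nonconvex and we claim no running time for it.

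The proof uses the pattern only through the bound $\|\,|G|\,\|\le\mu$, so knowing this bound is enough for (a). By Lemma 2, both parts also tolerate a nonconforming perturbation of norm $1/(400\kappa)$ that preserves the lower bound on $\|Gu\|$.

### B. A Matching Lower Bound

Given a pattern, we look for a sparse conforming matrix $\Gamma$ with many entries per row and a small norm. Random magnitudes can then be hidden on its support without violating a sign. The next two lemmas construct $\Gamma$ and show that the hidden part is hard to invert. Both are proved in the appendix.

**Lemma 3:** Let $S$ have $n_0$ rows and columns in total, and let $d\ge C\log n_0$ be an integer. There are integers $m\in[2n_0d,3n_0d]$, $M\in[m,Cm\log m]$ and $\Delta\in[d,Cd\log m]$, and a matrix $\Gamma\in\{-1,0,1\}^{M\times m}$ conforming to a blow-up of $S$, such that:

1. Each row has $d$ nonzero entries, and each column has between $\Delta/4$ and $2\Delta$.
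2. $\|\Gamma\|^2\le12\Delta(1+d/\mu^2)$.
3. If $Z$ has independent $\mathcal N(0,1)$ entries on the support of $\Gamma$ and zeros elsewhere, then with probability at least $0.95$,
$$\tfrac{\Delta}{16}I\preceq Z^TZ\preceq12\Delta I\qquad\text{and}\qquad\max_{ij}|Z_{ij}|\le B:=C\sqrt{\log m}.$$

**Lemma 4:** Let $Z$ be as in Lemma 3 and let $z\sim\mathcal N(0,I_m)$ be independent of it. An algorithm receives $y=Zz$, adaptively obtains $N$ exact products $Zx$, and outputs $\hat z$. If $1\le N\le cd^2/(\Delta\log(Md))$, then

$$\Pr\big[\|\hat z-z\|^2\le m/100\big]\le0.05.$$

**Theorem 2:** Let $S$ be any sign pattern, with $n_0$ rows and columns in total. Put $\ell=\log(n_0\kappa)$ and assume $\kappa\ge C\ell^{3/2}$. There is a blow-up $S'$ of $S$, with between $n_0$ and $(n_0\kappa)^C$ rows and columns, for which the following holds with unrestricted $U$ and $\sigma=0$. Any algorithm that reaches accuracy $1/20$ with probability $2/3$, for all plants in $\mathcal G(S',\kappa)$ and all reachable targets, needs at least

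$$c\,\mu(S)^2\kappa^2/\ell^3$$

rollouts in the worst case.

*Proof:* Apply Lemma 3 with $d=\lfloor c\mu^2\kappa^2/\ell\rfloor$, so that $\log m=O(\ell)$. Put $\tau=B\sqrt{12\Delta(1+d/\mu^2)}$ and

$$G=\frac1{3\tau}\begin{bmatrix}B\Gamma+Z&B\Gamma-Z\\\tau D&\tau D\end{bmatrix}.$$

Here $D$ is diagonal, and $D_{jj}$ is some nonzero entry of column $j$ of $\Gamma$. Row $j$ of the lower block is assigned the type of the row containing that entry. The two column blocks have the same types. This defines a blow-up $S'$ that does not depend on $Z$.

Suppose the event in Lemma 3 holds. Then $G$ conforms to $S'$, and $\|B\Gamma\|,\|Z\|\le\tau$. For $u=(u',u'')$, put $a=u'+u''$ and $x=u'-u''$. Then

$$3\tau\,Gu=(B\Gamma a+Zx,\ \tau Da),$$

so $\|G\|\le1$. The same identity gives $\|a\|\le3\|Gu\|$ and $\|Zx\|\le6\tau\|Gu\|$. Hence

$$\|u\|\le\frac{18\tau}{\sqrt\Delta}\|Gu\|\le C\sqrt{\ell(1+d/\mu^2)}\,\|Gu\|\le\kappa\|Gu\|,$$

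and $G\in\mathcal G(S',\kappa)$.

Take $u^\star=(z,-z)/(2\sqrt m)$ with $z\sim\mathcal N(0,I_m)$. With probability at least $0.9$, the plant is in the class and $\|u^\star\|\le1$. The target is a known function of $Zz$, and each rollout can be answered using one product with $Z$. Accuracy $1/20$ makes $\hat z=\sqrt m(\hat u'-\hat u'')$ satisfy $\|\hat z-z\|^2\le m/200$, and this happens with probability at least $0.6$. By Lemma 4, the number of rollouts is at least $cd/\ell^2$. ∎

Theorems 1 and 2 give a dichotomy. *For a family of sign patterns closed under blow-up, polylogarithmically many noiseless rollouts suffice at every polylogarithmic condition number if and only if the margin complexity of the family is polylogarithmic.*

### C. Stabilization on a Single Trajectory

Now consider the system

$$s_{t+1}=As_t+u_t+w_t,\qquad\|s_0\|\le1,\quad\|w_t\|\le1,$$

with $A\in\mathbb R^{n\times n}$ unknown, arbitrary disturbances $w_t$, and no resets.

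**Theorem 3:** (a) Suppose $A$ conforms to $S$ and $\|A\|\le\lambda$, where $\lambda\ge1$. For $\delta\le1/2$, there is a controller, which solves only convex programs, such that with probability at least $1-\delta$,

$$\sup_t\|s_t\|\le\exp\big(C\mu^2\lambda^2\log^4(n\lambda/\delta)\big).$$

(b) Let $S$ be any pattern, with $n_0$ rows and columns in total. Put $\ell=\log(n_0\lambda)$ and assume $\lambda\ge C\ell^{3/2}$. There are a square blow-up $S'$ of size at most $(n_0\lambda)^C$ and a unit vector $s_0$ with the following property. For every controller, some $A$ conforming to $S'$ with $\|A\|\le\lambda$ forces

$$\sup_t\|s_t\|\ge\exp(c\mu^2\lambda^2/\ell^2)$$

with probability at least $0.9$, even when $w_t=0$.

We first record a robustness fact. Suppose an algorithm receives each of $N$ products $Gx$ with an arbitrary error of norm at most $\zeta$, and then adds its own noise of level $\sigma>0$. By the chain rule for relative entropy and Pinsker's inequality, its transcript is within total variation distance

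$$\zeta\sqrt{nN}/(2\sigma)\tag{4}$$

of a transcript of true noisy rollouts.

*Proof:* (a) Calibrate $G=A/\lambda$ with the Cancel rule, taking $\kappa=\lambda$, $T=\lceil\log_24n\rceil$, and failure probability $\delta/2$. Choose $b$ as in Theorem 1 and $\sigma=\sqrt\nu/b$. This takes $N=O(\mu^2\lambda^2\log^3(n\lambda/\delta))$ rollouts.

To simulate a rollout at $x$ from state $s$, apply the control $\Lambda x$ and then the control $0$, where $\Lambda=2\lambda(\|s\|+1)/\zeta$. The resulting state, divided by $\lambda\Lambda$, is within $\zeta$ of $Gx$. By (4), $\zeta=\delta\sigma/\sqrt{nN}$ suffices. Each simulation multiplies $\|s\|+1$ by at most $5\lambda^2/\zeta$, so calibration respects the stated bound.

Afterwards, apply $u=-\lambda\hat G_js$ cyclically in $j$. By (1), the transition matrix over a period has norm at most $1/2$. Each single step has norm at most $2\lambda$. If $s$ is the state at the end of calibration, all later states therefore have norm at most $(2\lambda)^{2T}(\|s\|+3T)$.

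(b) Apply Lemma 3 with $d=\lfloor c\mu^2\lambda^2/\ell^2\rfloor$. Let $\Gamma_1,Z_1$ be the first $m$ rows of $\Gamma,Z$, with supports $J_1,\dots,J_m$, and set

$$A=\frac4{\sqrt d}\begin{bmatrix}B\Gamma_1+Z_1&B\Gamma_1-Z_1\\0&0\end{bmatrix},\qquad s_0=(\mathbf 1/\sqrt m,\,0).$$

With probability at least $0.95$, $A$ conforms to a fixed blow-up and $\|A\|\le C\ell\sqrt{1+d/\mu^2}\le\lambda$.

Let $x_t$ be the difference of the two halves of $s_t$. Then $x_{t+1}$ equals $4Z_1x_t/\sqrt d$ plus a vector known at time $t$. Let $r_{t,i}$ be the squared distance from $x_t|_{J_i}$ to the span of $x_0|_{J_i},\dots,x_{t-1}|_{J_i}$. Given the history, the coordinates of $x_{t+1}$ are independent Gaussians with variances $16r_{t,i}/d$.

Initially $r_{0,i}=d/m$. Suppose all $r_{t,i}\ge4^td/m$, and $t+1\le d/2$. By Anderson's inequality, each $r_{t+1,i}$ stochastically dominates $(16\cdot4^t/m)\chi^2_{\lceil d/2\rceil}$. It is thus at least $4^{t+1}d/m$, except with probability $e^{-d/32}$.

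Since $d\ge C\log m$, a union bound gives $\|s_{\lfloor d/2\rfloor}\|\ge e^{d/4}$ with probability at least $0.95$. Averaging over the admissible $Z$ proves the claim. ∎

## IV. Examples

### A. Cooperative Plants

The all-positive pattern has $\mu=1$, as does any pattern obtained from it by negating rows and columns. This includes the heated building, and all plants conforming to the one-entry-per-row patterns of [13]. A pattern with at most $r\ge1$ negative entries per row has $\mu=O(\sqrt r)$. At the other extreme, Lemma 1 gives $\mu=\sqrt n$ for a Hadamard pattern.

Even when $\mu=1$, identifying the gradient can be expensive. Take $G=(I+e_1w^T)/2$, with $w\ge0$, $w_1=0$ and $\|w\|\le1$. The gradient at $u=0$ for a target along $e_1$ determines $w$, while a rollout gives only one linear measurement of $w$. Theorem 1 applies all the same.

### B. Long Horizons

Suppose, as in [13], that one pattern $S$ describes all the Jacobians $\partial s_t/\partial u_{t'}$. The stacked plant then conforms to a blow-up of $S$, even if the magnitudes vary arbitrarily with $t$ and $t'$. The horizon enters Theorem 1 only through $\kappa$ and the logarithms.

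### C. Smooth Nonlinear Plants

**Corollary 1:** Let $F:\mathbb R^n\to\mathbb R^n$ have an $L$-Lipschitz Jacobian that lies in $\mathcal G(S,\kappa)$ everywhere, with $U=\mathbb R^n$. From any initial residual of norm $r_0>2\epsilon$, one can find $u$ with $\|F(u)-s^\star\|\le\epsilon$, with high probability, using

$$\tilde O\big(\mu^2\kappa^2(L\kappa^2r_0+\log(r_0/\epsilon))\big)$$

exact evaluations of $F$.

*Proof:* Let $r=F(u)-s^\star$. Finite differences simulate products with $F'(u)$ to any accuracy. By (4), we may apply Theorem 1(a), with negligible $\sigma$, to the target $-r/(\kappa\|r\|)$ and accuracy $1/(2\kappa)$. After rescaling, this gives $p$ with $\|F'(u)p+r\|\le\|r\|/2$ and $\|p\|\le2\kappa\|r\|$.

Move to $u+\alpha p$, where $\alpha=\min\{1,1/(8L\kappa^2\|r\|)\}$. The new residual has norm at most $(1-\alpha/4)\|r\|$. Each step therefore reduces the residual by a quarter or by $1/(32L\kappa^2)$. ∎

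## V. Related Work

Learning with rough derivative information goes back to iterative learning control [16] and to policy search with inaccurate models [1]. The signed derivative is due to Kolter and Ng [13]. Their guarantee requires the Jacobian to be close to a row scaling of the sign matrix. Here the two can be very far apart.

A noiseless rollout is a matrix-vector product without access to the transpose. Dereziński, Epperly and Meyer [6] proved that solving a general system in this model takes linearly many products, even for orthogonal matrices. Halikias, Hochstenbach and Townsend [8] give further obstructions. Chen et al. [4] determine the complexity for normal matrices whose spectrum avoids a sector. Nonnegative matrices need not be normal, and the spectrum of a cyclic shift avoids no sector of fixed angle. We know of no published sublinear bound for all well-conditioned nonnegative matrices.

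The closest positive results are those of Jambulapati et al. [11, 12], who recover spectral approximations of Laplacians and related symmetric matrices from polylogarithmically many products. Fitting a solver to the errors it currently fails to remove is the idea behind bootstrap algebraic multigrid [2], and Algorithm 1 follows it.

Margin complexity, its dual form, and its equivalence with inverse discrepancy are developed in [14, 15]. Conditioning a Gaussian matrix on adaptive queries is a standard lower-bound method [3]. Our matrices must respect a prescribed pattern, so rotational invariance is unavailable. The proof of Lemma 4 replaces it with a Fisher information bound in the spirit of the van Trees inequality [7], closed by Hardy's inequality.

Chen and Hazan [5] proved that black-box control has a cost exponential in the dimension, even with full actuation. Theorem 3 uses their device of growing probes and adapts their Gaussian growth argument to a sparse support. Hu, Wierman and Qu [10] avoid the exponential cost when there are few unstable modes. Theorem 3(a) allows all modes to be unstable.

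## VI. Conclusion

Up to logarithmic factors and blow-up, the squared margin complexity of a sign pattern determines both the number of rollouts needed to learn a reachable trajectory and the exponent of the transient needed to stabilize. The results do not cover unreachable targets or plants that are singular on the policy class. We have not shown that the dependence on noise is optimal. It also remains open whether the optimal dependence on $\kappa$ can be attained in polynomial time.

## Appendix

### A. Proof of Lemma 3

*Pruning.* Take a maximizer $G_0$ in Lemma 1, and let $\alpha,\beta$ be nonnegative unit top singular vectors of $|G_0|$. If some $\alpha_i^2$ or $\beta_j^2$ is below $1/(2n_0)$, delete that row or column and recompute. Each deletion multiplies $\|\,|G_0|\,\|^2$ by at least $1-1/(2n_0)$. We end with $\mu_1=\|\,|G_0|\,\|\ge\mu/\sqrt2$ and all $\alpha_i^2,\beta_j^2\ge1/(2n_0)$. The numbers

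$$\pi_{ij}=\alpha_i|G_0|_{ij}\beta_j/\mu_1$$

form a probability distribution with marginals $\alpha_i^2$ and $\beta_j^2$.

*Sampling.* Let $m_0=2n_0d$. Make $m_j=\lceil m_0\beta_j^2\rceil\ge d$ copies of column $j$, and let $m=\sum_jm_j$. Put $c_*=\lceil C\log m\rceil$, $M=c_*m_0$ and $\Delta=c_*d$.

Draw the $M$ rows independently as follows. Choose a type $i$ with probability $\alpha_i^2$, then $d$ independent column types from $\pi(\cdot\mid i)$, and then distinct uniformly random copies of those types. Put the signs $S_{ij}$ in the chosen positions.

A given column of type $j$ is used by a row with probability $d\beta_j^2/m_j\in[d/(2m_0),d/m_0]$. The scalar Chernoff bound gives property 1 with probability at least $0.9$.

Fix $x\in\mathbb R^m$, and let $\bar x_j$ be its average over the copies of type $j$. The mean product of its values at two distinct copies of type $j$ is at most $\bar x_j^2$. A random row $g$ of $\Gamma$ therefore satisfies

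$$\mathbb E\langle g,x\rangle^2\le\frac d{m_0}\|x\|^2+\frac{d^2}{\mu_1^2}\sum_i\Big(\sum_j(G_0)_{ij}\beta_j\bar x_j\Big)^2\le\frac d{m_0}\Big(1+\frac{2d}{\mu^2}\Big)\|x\|^2.$$

The last step uses $\|G_0\|\le1$ and $\sum_j\beta_j^2\bar x_j^2\le\|x\|^2/m_0$.

*Concentration.* We use the matrix Chernoff bounds [18]. Consider a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, whose mean lies between $a_-I$ and $a_+I$. Its largest eigenvalue exceeds $6a_+$ with probability at most $m2^{-6a_+/R}$. Its smallest eigenvalue is below $a_-/2$ with probability at most $me^{-a_-/(8R)}$.

Applied to $\Gamma^T\Gamma$ with $R=d$, this gives property 2 with probability at least $0.9$. Fix a $\Gamma$ with both properties.

For property 3, replace by zero each row of $Z$ whose squared norm exceeds $2d$. This changes $Z$ with probability at most $Me^{-d/8}$. By symmetry, the truncated Gram matrix has mean equal to the diagonal matrix of column degrees, times a scalar in $[1/2,1]$. Apply the Chernoff bounds with $R=2d$, $a_-=\Delta/8$ and $a_+=2\Delta$. A union bound controls the entries. ∎

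### B. Proof of Lemma 4

Fix the algorithm's random choices. Let $w_i\in\mathbb R^{J_i}$ be row $i$ of $Z$, restricted to its support. We will bound the Fisher information about $z$ by the inverses of certain residual variances, and then bound those inverses by a small multiple of the Fisher information.

*Step 1: Reduction to noisy readings.* We give the algorithm more power. In stage $j\le N$ it chooses, for every row $i$, a unit vector $f_{ij}\in\mathbb R^{J_i}$ orthogonal to $f_{i1},\dots,f_{i,j-1}$, and learns $\langle w_i,f_{ij}\rangle$. By Gram–Schmidt, this simulates a product with $Z$.

In the *$K$-noisy experiment*, each answer is replaced by the average of $K$ readings of the form $\langle w_i,f_{ij}\rangle+\mathcal N(0,1)$. It suffices to prove the lemma in this experiment for every $K$.

To see this, fix $z$ and $y$. Call a sequence of answers *regular* if no $z|_{J_i}$ lies in the span of the corresponding vectors $f_{ij}$. At a regular sequence, the density of the noisy answers converges to that of the exact answers, because both are products of nondegenerate Gaussian conditional densities. By Fatou's lemma, the exact probability of an event consisting of regular sequences is at most the lower limit of its noisy probabilities.

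The event that regularity first fails at stage $j$ is determined by a regular sequence of $j-1$ stages. Its noisy probability is zero, because there $z$ has a conditional density given the observations. So the exact experiment is almost surely regular, and the reduction follows.

*Step 2: Filtering and stopping.* Process the readings one at a time. For each row, let $\hat w$ and $R$ be the Gaussian posterior mean and covariance computed from its readings alone, ignoring $y$. They start at $0$ and $I$. A reading $r$ in direction $f$ gives

$$q=\frac{Rf}{\sqrt{1+f^TRf}},\qquad\omega=\frac{r-\langle\hat w,f\rangle}{\sqrt{1+f^TRf}},\qquad\hat w'=\hat w+\omega q,\qquad R'=R-qq^T.$$

Over all readings of one row, $\sum\|q\|^2=\operatorname{tr}(I-R_{\rm end})\le N$.

Stop the experiment as soon as some row has $\|\hat w\|^2>W:=CN\log(Md)$, and output zero in that case. We claim this has probability at most $0.02$.

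After $k$ readings in direction $f_{ij}$, the corresponding coordinate of $\hat w$ is their sum divided by $k+1$. Its noise part exceeds $x$ in absolute value with probability at most $2e^{-kx^2/2}$. Its signal part is at most $|\langle w_i,f_{ij}\rangle|$ in absolute value. Given $z$, the other rows and all the noise, each $f_{ij}$ depends only on the projection of $w_i$ onto the span of $z|_{J_i},f_{i1},\dots,f_{i,j-1}$. Thus $\sum_j\langle w_i,f_{ij}\rangle^2$ is stochastically dominated by $\chi^2_{N+1}$. A union bound over $i,j,k$ proves the claim.

*Step 3: Moment bounds.* Fix a row $i$, and write $z$ for $z|_{J_i}$ in expressions involving that row. Before a reading, define

$$v=z^TRz,\qquad\eta=y_i-\langle\hat w,z\rangle,\qquad Y=\eta^2/v,\qquad a=\langle q,z\rangle.$$

Primes denote values after the reading, so $v'=v-a^2$. Put

$$h=v'/v,\qquad g=\frac1{v'}-\frac1v=\frac{a^2}{vv'}=\frac{1-h}{v'}.$$

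Cauchy–Schwarz and $f^TRf\le1$ give $h\ge1/2$.

Given $z$, $y$ and the past, the rows are independent, and $w_i$ has law $\mathcal N(\hat w,R)$ conditioned on $\langle w_i,z\rangle=y_i$. Consequently

$$\omega\sim\mathcal N(a\eta/v,\ h),\qquad\frac{\eta'}{\sqrt{v'}}\sim\mathcal N\Big(\sqrt h\,\frac\eta{\sqrt v},\ 1-h\Big).\tag{5}$$

With the same conditioning, the second and fourth moments give

$$\mathbb E\frac{Y'}{v'}=\frac Yv+g,$$

$$\mathbb E\frac{Y'^2}{v'}=\frac{Y^2}v+g\big(-hY^2+6hY+3(1-h)\big)\le\frac{Y^2}v+g(16-Y).$$

The inequality uses $Y\le2hY$ and $8Y-Y^2\le16$.

Initially $Y$ is $\chi_1^2$ and independent of $z$. Let $H_i=\mathbb E[1/v_{\rm end}]$, which is finite because $v\ge\|z|_{J_i}\|^2/(K+1)$. Summing over the readings of this row,

$$\mathbb E\sum g\le H_i,\qquad\mathbb E\sum Yg\le16H_i,\qquad\mathbb E\sum\|q\|^2\frac Yv\le NH_i.\tag{6}$$

For the last bound, note that $Y/v$ is a submartingale with final expectation $H_i$, that each $q$ is determined before its reading, and that $\sum\|q\|^2\le N$.

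*Step 4: Fisher information.* Let $p$ be the joint density of $z$ and the stopped observations, including $y$. Put $\mathcal I=\mathbb E\|\nabla_z\log p\|^2$. The scores of successive observations have conditional mean zero, so their contributions add. The prior contributes $m$, and $y_i$ contributes $\mathbb E[2/\|z|_{J_i}\|^2]\le2H_i$. By (5), a reading contributes the expectation of

$$\frac{\|\nabla(a\eta/v)\|^2}h+\frac12\|\nabla\log h\|^2.$$

Differentiating in $z$ with the observations fixed,

$$\nabla\frac{a\eta}v=\frac{\eta q}v-\frac{a\hat w}v-\frac{2a\eta Rz}{v^2},\qquad\nabla\log h=2gR'z-\frac{2aq}v.$$

We have $\|Rz\|^2\le v$, $\|R'z\|^2\le v'$ and $\|q\|\le1$. Before any reading, also $\|\hat w\|^2\le W$. The contribution of a reading is therefore at most the expectation of

$$6\|q\|^2Y/v+3Wg+12Yg+8g.$$

By (6),

$$\mathcal I\le m+CW\sum_iH_i<\infty.\tag{7}$$

*Step 5: Hardy's inequality.* For $k\ge3$ and $\psi\in H^1(\mathbb R^k)$, Hardy's inequality (the radial form of that in [9]) states

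$$\int\frac{\psi(x)^2}{\|x\|^2}\,dx\le\frac4{(k-2)^2}\int\|\nabla\psi\|^2.$$

For almost every value of the observations, $\sqrt p$ belongs to $H^1$ as a function of $z$. Indeed, it is smooth outside finitely many subspaces of codimension $d$, and its gradient is square integrable by (7).

For row $i$, choose a subspace of $\mathbb R^{J_i}$ of dimension $d-N$ orthogonal to all the $f_{ij}$. It depends only on the observations. The final $R$ is the identity on it, so $v_{\rm end}$ is at least the squared norm of the projection of $z$ onto it. Apply Hardy's inequality to $\sqrt p$ along this subspace and integrate over the remaining variables. Since $d-N-2\ge d/2$,

$$H_i\le\frac4{d^2}\sum_{j\in J_i}\mathbb E(\partial_{z_j}\log p)^2.$$

Each column lies in at most $2\Delta$ supports, so $\sum_iH_i\le8\Delta\mathcal I/d^2$. Substituting in (7) gives

$$\mathcal I\le m+\frac{CN\Delta\log(Md)}{d^2}\,\mathcal I.$$

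The hypothesis on $N$ makes the coefficient at most $1/2$. Hence $\mathcal I\le2m$, for every $K$.

Finally, apply Hardy's inequality in $\mathbb R^m$, centered at $\hat z$. It gives $\mathbb E\|z-\hat z\|^{-2}\le2m/(m-2)^2$. Since $m\ge20$, Markov's inequality bounds the success probability in the stopped experiment by $0.025$. Adding the probability $0.02$ of stopping proves the lemma. ∎
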